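# Linear Convergence of Stochastic Primal-Dual Methods for Linear Programming at Cost $\mathrm{nnz}^{3/4}\kappa_F$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Yang proved that a restarted variance-reduced extragradient method converges linearly, with high probability, on sharp primal-dual problems such as linear programming (LP). We give a coordinate method that solves sharp bilinear problems with separable constraints to accuracy $\epsilon$, with probability $1-\delta$, in
$$\mathcal O\Big(\big(\mathrm{nnz}+\sqrt{a\cdot \mathrm{nnz}}\;\kappa_F\big)\log\frac{R_0}{\epsilon\delta}\Big)$$
flops. Here $\mathrm{nnz}$ counts the nonzeros of the matrix, $\kappa_F$ is the Frobenius condition number, $R_0$ is the initial distance to optimality, and $a\le\sqrt{\mathrm{nnz}}$ is the pseudoarboricity of the sparsity pattern. The worst-case coefficient of $\kappa_F$ thus drops from $\mathrm{nnz}$ to $\mathrm{nnz}^{3/4}$. For LP, a single logarithm replaces the factor $\delta^{-3}\log^5(R_0/\epsilon)$, and the condition number no longer depends on the starting point. On matrices with block entries, we prove a matching lower bound for span-respecting methods.

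## 1 Introduction

Linear programs that are too large to factorize are now commonly solved by first-order methods, whose iterations consist of matrix-vector products. Stochastic methods read only a small part of the matrix per iteration but need more iterations. The fair measure of their performance is therefore the total flop count.

We consider the primal-dual problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=\Phi(x,y)+f_1(x)-f_2(y),\tag{1}$$
mostly with $\Phi(x,y)=y^TAx$. The main example is standard-form LP,
$$\min_{x\ge0}\max_{y}\ y^TAx+c^Tx-b^Ty.\tag{2}$$
Dropping the constraint $x\geq0$ gives the unconstrained bilinear problem.

Lu and Yang [14] analyze a restarted stochastic extragradient method, RsEGM, with an $L$-Lipschitz stochastic oracle and snapshot probability $p$. On a globally $\alpha$-sharp problem it reaches distance $\epsilon$, with probability $1-\delta$, in
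$$\widetilde{\mathcal O}\Big(\frac{L}{\sqrt p\,\alpha}\,\delta^{-2}\log^3\frac{R_0}{\epsilon}\Big)$$
iterations. LP is sharp only on bounded sets. For LP their bound carries the factor $\delta^{-3}\log^5(R_0/\epsilon)$, and $1/\alpha$ becomes $H(1+\|z^0\|+R_0)$, where $H$ is a Hoffman constant.

In flops, the leading term of these bounds is $W/\alpha$, for a *matrix factor* $W$ determined by the sampling scheme. Table 1 lists the known factors. Row sampling suffers from dense rows, and column sampling from dense columns. Many LPs have both. A two-stage stochastic program with a constraint linking all scenarios is an example.

We obtain the factor
$$\Lambda(A):=\sum_{(i,j):\,A_{ij}\ne0}\min\Big\{\|A_{i\cdot}\|,\ \|A_{\cdot j}\|,\ \sqrt{d_{ij}}\,|A_{ij}|\Big\},\qquad d_{ij}:=\max\{\mathrm{nnz}(A_{i\cdot}),\mathrm{nnz}(A_{\cdot j})\}.\tag{3}$$
Assign every nonzero of $A$ either to its row or to its column, so that the largest number received by a row or column is as small as possible. This number $a=a(A)$ is the pseudoarboricity of the sparsity pattern. We show that
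$$\Lambda(A)\le\sqrt{2a\cdot\mathrm{nnz}}\,\|A\|_F\le\sqrt2\,\mathrm{nnz}^{3/4}\|A\|_F.\tag{4}$$
Adding a dense row or column increases $a$ by at most one.

The method combines two ingredients.

*Dual averaging without snapshots.* Each iteration evaluates a single primal or dual coordinate. A coordinate is evaluated at a frequency proportional to the norm of its own row or column.

*Charging each entry to its slower end.* The entry $A_{ij}$ connects $x_j$ and $y_i$. A coordinate needs only running sums of its neighbors' values, so the entry can be processed on the schedule of whichever end is evaluated less often.

| Algorithm | Matrix factor $W$ | $W$ in Example 3 |
|---|---|---|
| Deterministic restart [3] | $\mathrm{nnz}\,\Vert A\Vert_2$ | $n^{3/2}$ |
| RsEGM, Oracle II [14] | $\sqrt{\mathrm{nnz}\,(m+n)}\,\Vert A\Vert_F$ | $n^{3/2}$ |
| RsEGM, Oracle III [14]; [5] | $\sqrt{\mathrm{nnz}}\,L_{\rm co}$ | $n^{3/2}$ |
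| RsEGM, Oracle IV (corrected); [5] | $\sqrt{\mathrm{nnz}\cdot\mathrm{rcs}}\,\Vert A\Vert_F$ | $n^{3/2}$ |
| PURE-CD, importance sampling [1] | $n\sum_i\Vert A_{i\cdot}\Vert$ | $n^2$ |
| CLVR [20] | $\mathrm{nnz}\,\max_i\Vert A_{i\cdot}\Vert$ | $n^{3/2}$ |
| [10], least squares only (as stated in [5]) | $\mathrm{nnz}^{2/3}\big(\Vert A\Vert_F\sum_i\Vert A_{i\cdot}\Vert_1\Vert A_{i\cdot}\Vert\big)^{1/3}$ | $n^{4/3}$ |
| **This paper** | $\Lambda(A)$ | $n$ |

*Table 1. Matrix factors, in the notation of Section 1.4. For a sublinear rate, $W$ is the coefficient of $1/\epsilon$. On every matrix, $\Lambda(A)$ is at most three times each of the other factors (Proposition 1).*

| Algorithm | Total cost on LP (2) |
|---|---|
| Deterministic restart [3] | $\mathcal O\big(\mathrm{nnz}\,\Vert A\Vert_2\bar H\log\frac{R_0}\epsilon\big)$ |
| RsEGM, Oracle II [14] | $\widetilde{\mathcal O}\big(\mathrm{nnz}\log\frac{R_0}\epsilon+\sqrt{\mathrm{nnz}\,(m+n)}\,\Vert A\Vert_F\bar H\,\delta^{-3}\log^5\frac{R_0}\epsilon\big)$ |
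| **Corollary 1** | $\mathcal O\big((\mathrm{nnz}+\Lambda(A)\bar H)\log\frac{R_0}{\epsilon\delta}\big)$ |
| **Theorem 2** | $\mathcal O\big((\mathrm{nnz}+\sqrt{a\cdot\mathrm{nnz}}\,(1+\Vert A\Vert_F)H)\log\frac{R_0}{\epsilon\delta}\big)$ |

*Table 2. Comparison on LP, with $\bar H=H(1+\|z^0\|+R_0)$.*

The factor stated in [14] for Oracle IV is $\sqrt{\mathrm{nnz}}\,\|A\|_F$. It rests on a miscalculated Lipschitz constant (Appendix A), and Table 1 shows the corrected value. By (4), our method does attain the stated factor when $a$ is bounded.

### 1.1 Summary of Contributions

(i) We solve sharp bilinear problems with separable constraints in $\mathcal O\big((\mathrm{nnz}+\Lambda(A)/\alpha)\log\frac{R_0}{\epsilon\delta}\big)$ flops (Theorem 1). Sharpness is required only on a ball. The same restart scheme removes the extra logarithms and the powers of $1/\delta$ from both convergence theorems of [14], for arbitrary stochastic oracles (Corollary 2).

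(ii) For LP we obtain a linear rate that holds globally, with $H$ in place of $H(1+\|z^0\|+R_0)$ (Theorem 2).

(iii) Theorem 1 also holds when the entries of $A$ are blocks. In that setting we prove that $\sqrt{a\cdot\mathrm{nnz}}\,\kappa_F\log(R_0/\epsilon)$, and hence the exponent $3/4$, is optimal among span-respecting methods (Theorem 3). We claim no lower bound for scalar entries.

### 1.2 Assumptions

Write $z=(x,y)$, $F=(\nabla_x\Phi,-\nabla_y\Phi)$, $g(z)=f_1(x)+f_2(y)$ and $\mathcal F=F+\partial g$.

**Assumption 1.** The function $\Phi$ is continuously differentiable and convex-concave, $g$ is proper, closed and convex, and $\mathcal Z^*=\{z:0\in\mathcal F(z)\}$ is nonempty. The starting point $z^0$ lies in $\operatorname{dom}g$.

**Assumption 2.** The coupling is $\Phi(x,y)=y^TAx$, where $A$ has no zero row or column. Moreover $g(z)=\sum_{k=1}^{m+n}g_k(z_k)$, and the proximal map of any positive multiple of $g_k$ costs $\mathcal O(1)$ flops.

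An arithmetic operation, comparison, square root, logarithm, rounding or uniform random draw counts as one flop.

### 1.3 Related Literature

**Sharpness and restarts.** Applegate et al. [3] introduced primal-dual sharpness and proved optimal rates for restarted deterministic methods. The closest stochastic results are [14] and the restarted CLVR method of Song et al. [20]. Nan et al. [15] prove a slower linear rate without restarts. Treating a linear system or the optimality conditions of an LP through Hoffman's bound, as in Section 3.3, follows [12, 16].

**Variance reduction.** Variance-reduced primal-dual methods were developed in [18, 4, 2]. We borrow the table of stored values from SAGA [8, 18], the damping toward a stored point from [2], and the outer loop of inexact proximal steps from [19, 4]. Zhou [24] recently determined the optimal residual complexity of finite-sum monotone inclusions among linear-span methods.

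**Coordinate methods.** The methods in [6, 1, 20, 13] sample one side of the problem. Those in [23, 22] sample both sides, and [9] treats general variational inequalities. Entrywise sampling is studied in [10, 5]. The observation that dual averaging [17] lets one evaluate coordinates lazily is taken from [20]. Charging an edge to its lighter endpoint is a classical device in graph algorithms [7]. To our knowledge, the bounds (3) and (4) are new, even for unconstrained problems.

### 1.4 Notations

The norm $\|\cdot\|$ is Euclidean, and $\|A\|_2$, $\|A\|_F$ are the spectral and Frobenius norms. We write $\mathrm{nnz}=\mathrm{nnz}(A)$, and $\mathrm{rcs}$ for the largest number of nonzeros in a row or column. Further,
$$L_{\rm co}^2=\max\Big\{\sum_i\|A_{i\cdot}\|_1^2,\ \sum_j\|A_{\cdot j}\|_1^2\Big\},\qquad\kappa_F=\frac{\|A\|_F}{\alpha}.$$
We abbreviate $\operatorname{dist}(z)=\operatorname{dist}(z,\mathcal Z^*)$ and assume $R_0=\operatorname{dist}(z^0)>0$. The unit vectors are $e_k$, and $[\cdot]^+$ is the positive part. Throughout, $0<\epsilon\le R_0/2$, $0<\delta<1$, and $\mathcal O(\cdot)$ hides absolute constants only.

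## 2 Preliminaries

### 2.1 Sharpness Condition for Primal-Dual Problems

Following [3], problem (1) is *$\alpha$-sharp* on a set $\mathcal S$ if, for all $z\in\mathcal S\cap\operatorname{dom}g$ and all radii $\varrho>0$,
$$\alpha\operatorname{dist}(z)\le\frac1\varrho\max_{\|\hat z-z\|\le\varrho}\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\}.$$
For $v\in\mathcal F(z)$, convexity-concavity gives $\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\le\langle v,z-\hat z\rangle$. Hence sharpness, even for a single radius, implies the following property, which is all that we use.

**Definition 1.** Problem (1) is *$\alpha$-subregular* on $\mathcal S$ if $\alpha\operatorname{dist}(z)\le\|v\|$ for all $z\in\mathcal S$ and $v\in\mathcal F(z)$.

**Example 1** ([3]). The unconstrained bilinear problem is globally sharp, with $\alpha$ the smallest nonzero singular value of $A$.

**Example 2.** For LP (2), put
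$$q=(c,b),\qquad \phi(z)=\big(Ax-b,\ [-x]^+,\ [-A^Ty-c]^+\big).$$
Then $\mathcal Z^*=\{z:\phi(z)=0,\ q^Tz\le0\}$. The Hoffman constant $H$ of this KKT system [11] satisfies
$$\operatorname{dist}(z)\le H\,\big\|\big(\phi(z),[q^Tz]^+\big)\big\|\qquad\text{for all }z.\tag{5}$$
Any $v\in\mathcal F(z)$ has the form $(A^Ty+c-s,\ b-Ax)$ with $x,s\ge0$ and $s^Tx=0$. Thus $\|\phi(z)\|\le\|v\|$ and $q^Tz=\langle v,z\rangle$. It follows that LP is $\frac1{H(1+\varrho)}$-subregular on $\{z:\|z\|\le\varrho\}$.

### 2.2 Approximate Resolvents

For $\mu>0$, the resolvent $J(\bar z)=(I+\mathcal F/\mu)^{-1}(\bar z)$ is the saddle point of
$$\mathcal L(x,y)+\tfrac\mu2\|x-\bar x\|^2-\tfrac\mu2\|y-\bar y\|^2.\tag{6}$$
The map $J$ is nonexpansive, and it satisfies [19]
$$\mu(z-J(z))\in\mathcal F(J(z)),\qquad\|z-J(z)\|\le\operatorname{dist}(z).\tag{7}$$

**Definition 2.** A randomized map $\tilde J:\operatorname{dom}g\to\operatorname{dom}g$ is an *approximate $\mu$-resolvent* if
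$$\mathbb E\|\tilde J(z)-J(z)\|^2\le\tfrac1{64}\|z-J(z)\|^2\qquad\text{for all }z\in\operatorname{dom}g.$$

## 3 Restarted Stochastic Coordinate Dual Averaging

Section 3.1 describes the method. Section 3.2 analyzes it on sharp problems, and Section 3.3 gives a variant with a global rate for LP.

### 3.1 Algorithm

Under Assumption 2, $F(z)=Mz$ with the skew-symmetric matrix
$$M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$
Let $d_k$ be the number of nonzeros in column $k$ of $M$, and let $\nu_k=(\sum_j|M_{jk}|^2)^{1/2}$. For each nonzero entry put
$$\beta_{jk}=\min\big\{\nu_k,\ \sqrt{d_k}\,|M_{jk}|+\nu_k/d_k\big\}\in[\nu_k/d_k,\ \nu_k].$$

We split each column into *groups*. For an integer $0\le\ell\le\log_2d_k$, the group $\gamma=(k,\ell)$ consists of the nonzero entries $M_{jk}$ with $2^{-\ell-1}\nu_k<\beta_{jk}\le2^{-\ell}\nu_k$. Empty groups are discarded. We write $k(\gamma)=k$, and $\gamma(j,k)$ for the group containing $M_{jk}$. The vector $M_\gamma$ is column $k$ with the entries outside $\gamma$ set to zero. Define
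$$r_\gamma=3\cdot2^{-\ell}\nu_k,\qquad\theta_\gamma=\frac{2\|M_\gamma\|^2}{r_\gamma^2},\qquad\bar r_k=\sum_{\gamma:\,k(\gamma)=k}r_\gamma,\qquad r=\sum_\gamma r_\gamma,\qquad\eta=\frac1r.$$
These parameters satisfy
$$3\beta_{jk}\le r_{\gamma(j,k)}\le6\beta_{jk},\qquad\bar r_k\le6\nu_k,\qquad\sum_{\gamma:\,k(\gamma)=k}\theta_\gamma\le\frac12.\tag{8}$$
The first two claims are immediate. For the third, summing over the nonzeros of column $k$ gives
$$\sum_{\gamma:\,k(\gamma)=k}\theta_\gamma\le\frac29\sum_j\frac{|M_{jk}|^2}{\beta_{jk}^2}\le\frac29\sum_j\Big(\frac{|M_{jk}|^2}{\nu_k^2}+\frac1{d_k}\Big)=\frac49.$$

Algorithm 1, stochastic coordinate dual averaging (sCDA), approximates $J(\bar z)$. It stores two numbers $w_\gamma,v_\gamma$ per group and one number $s_k$ per coordinate. With $h_k=g_k+\frac\mu2|\cdot-\bar z_k|^2$, it reads a coordinate off the stored numbers by
$$\mathrm{Eval}(k,t)=\operatorname{prox}_{t\eta h_k}\Big(s_k-\sum_{j:\,M_{kj}\neq0}M_{kj}\big(t\eta\,w_{\gamma(k,j)}+v_{\gamma(k,j)}\big)\Big).\tag{9}$$

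> **Algorithm 1.** $\mathrm{sCDA}(\bar z,\mu)$
>
> 1. Set $K=\lceil96r/\mu\rceil$ and draw $\tau$ uniformly from $\{1,\dots,K\}$.
> 2. Set $s=\bar z$. For all $\gamma$, set $w_\gamma=\bar z_{k(\gamma)}$ and $v_\gamma=0$.
> 3. For $t=1,\dots,\tau-1$:
>    - Draw $\gamma$ with probability $\eta r_\gamma$, independently of all other draws.
>    - Put $k=k(\gamma)$ and $\Delta=\mathrm{Eval}(k,t)-w_\gamma$.
>    - Update $w_\gamma\leftarrow w_\gamma+\Delta$, $\ v_\gamma\leftarrow v_\gamma+(1/r_\gamma-t\eta)\Delta$, $\ s_k\leftarrow s_k-\theta_\gamma\Delta$.
> 4. Return $(\mathrm{Eval}(k,\tau))_{k=1}^{m+n}$.

Algorithm 2 restarts an approximate resolvent from its own output, with fresh randomness each time. It returns to $z^0$ whenever a step is too long. The iterates therefore stay in a fixed ball on every realization.

> **Algorithm 2.** Restart scheme with inputs $\tilde J$, $z^0$, $R\in[R_0,\infty]$ and $T$
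>
> 1. Set $i=0$.
> 2. For $t=0,\dots,T-1$:
>    - Compute $z^+=\tilde J(z^t)$.
>    - If $\|z^+-z^t\|\le4R\,2^{-i}$, *accept*: set $z^{t+1}=z^+$ and $i\leftarrow i+1$.
>    - Otherwise *reset*: set $z^{t+1}=z^0$ and $i\leftarrow0$.
> 3. Return $z^T$.

### 3.2 Convergence Guarantees for Sharp Problems

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and that (1) is $\alpha$-subregular on the ball of radius $9R$ around $z^0$, where $R\in[R_0,\infty]$. Run Algorithm 2 with $\tilde J=\mathrm{sCDA}(\cdot,\alpha/8)$. Then
$$\mathbb E\operatorname{dist}(z^T)^2\le2\cdot3^{-T}R_0^2\qquad\text{for all }T.$$
For $T=\lceil\log_3\frac{4R_0^2}{\delta\epsilon^2}\rceil$, with probability at least $1-\delta$ we have $\operatorname{dist}(z^T)\le\epsilon$ and the total number of flops is
$$\mathcal O\Big(\Big(\mathrm{nnz}+\frac{\Lambda(A)}\alpha\Big)\log\frac{R_0}{\epsilon\delta}\Big).$$
Here $\Lambda(A)/\alpha\le\sqrt{2a\cdot\mathrm{nnz}}\,\kappa_F\le\sqrt2\,\mathrm{nnz}^{3/4}\kappa_F$.

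**Remark 1.** On a globally sharp problem, take $R=\infty$. No reset ever occurs.

**Remark 2 (block entries).** Suppose that the coordinates $z_k$ are vectors and the entries $A_{ij}$ are matrices, with known spectral norms $|A_{ij}|$. Compute $\mathrm{nnz}$, $a$, $\Lambda(A)$, $\|A\|_F$, $\nu_k$ and $\|M_\gamma\|$ from the array of these norms. Count a product with one entry, or an operation on one coordinate, as one flop. Theorem 1 and its proof then hold without change.

Example 2 with $R=R_0$ gives the first of our two LP bounds.

**Corollary 1.** For LP (2), the flop count in Theorem 1 is
$$\mathcal O\Big(\big(\mathrm{nnz}+\Lambda(A)\,H(1+\|z^0\|+R_0)\big)\log\frac{R_0}{\epsilon\delta}\Big).$$

The restart scheme also applies in the general setting of [14], with the inner solver sEGM of [2].

**Corollary 2.** Replace Assumption 2 in Theorem 1 by access to an unbiased oracle $F_\xi$ with $\mathbb E\|F_\xi(u)-F_\xi(v)\|^2\le L^2\|u-v\|^2$. Let $\tilde J$ run $\lceil2240L/(\sqrt p\,\mu)\rceil$ iterations of sEGM on (6), with $\mu=\alpha/8$, snapshot probability $p\in(0,1)$ and step size $\sqrt p/(2L)$. Then Algorithm 2 reaches distance $\epsilon$, with probability at least $1-\delta$, after
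$$\mathcal O\Big(\Big(1+\frac L{\sqrt p\,\alpha}\Big)\log\frac{R_0}{\epsilon\delta}\Big)$$
iterations of sEGM in total.

For globally sharp finite sums, a bound of this type also follows by restarting the method of [24]. Corollary 2 covers the locally sharp case, and hence LP, as well.

The proof of Theorem 1 rests on three lemmas. They concern the accuracy of sCDA, its cost, and the restart scheme.

**Lemma 1.** Under Assumptions 1 and 2, $\mathrm{sCDA}(\cdot,\mu)$ is an approximate $\mu$-resolvent.

*Proof.* Let $\hat z=J(\bar z)$ and $h(z)=\sum_kh_k(z_k)$. Then $h$ is $\mu$-strongly convex and $-M\hat z\in\partial h(\hat z)$. For the analysis, let the loop run through $t=K$ regardless of $\tau$. A superscript $t$ marks a stored value after iteration $t$. Define
$$G^t=\sum_\gamma M_\gamma w^t_\gamma,\qquad u^t=s^t-\sum_\gamma M_\gamma(t\eta\,w^t_\gamma+v^t_\gamma),$$
$$\tilde u^t=u^{t-1}-\eta G^{t-1},\qquad\zeta^t=\operatorname{prox}_{t\eta h}(\tilde u^t).$$
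At the start of iteration $t$ we have $\mathrm{Eval}(k,t)=\zeta^t_k$ for every $k$. So the output is $\zeta^\tau\in\operatorname{dom}g$, and $\zeta^t$ is determined before the $t$-th group is drawn. If that group is $\gamma$ and $k=k(\gamma)$, the updates give
$$\Delta=\zeta^t_k-w_\gamma^{t-1},\qquad w^t_\gamma=\zeta^t_k,\qquad u^t=\tilde u^t-\frac{M_\gamma\Delta}{r_\gamma}-\theta_\gamma e_k\Delta.\tag{10}$$

Put $\psi_0=\frac12\|\cdot\|^2$ and $\psi_t=\psi_0+t\eta h$ for $t\geq1$, and let
$$D_t(u)=\max_z\big\{\langle u,z-\hat z\rangle-\psi_t(z)+\psi_t(\hat z)\big\}\ge0.$$
For $t\ge1$ the maximizer is $\operatorname{prox}_{t\eta h}(u)$. Hence $\nabla D_t(u)=\operatorname{prox}_{t\eta h}(u)-\hat z$, which is $1$-Lipschitz. We use the potential
$$V_t=D_t(u^t)+\frac12\sum_\gamma\theta_\gamma|w^t_\gamma-\hat z_{k(\gamma)}|^2\ge0.$$
Since $D_0(u^0)=\frac12\|\bar z-\hat z\|^2$, (8) gives $V_0\le\frac34\|\bar z-\hat z\|^2$.

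The maximum defining $D_t(\tilde u^t)$ is attained at $\zeta^t$. Using $\zeta^t$ as a test point for $D_{t-1}(u^{t-1})$, we obtain
$$D_t(\tilde u^t)\le D_{t-1}(u^{t-1})-\eta\big[\langle G^{t-1},\zeta^t-\hat z\rangle+h(\zeta^t)-h(\hat z)\big].\tag{11}$$
The two increments of $u$ in (10) are orthogonal, because $M_{kk}=0$. As $\theta_\gamma\le\frac12$,
$$\|u^t-\tilde u^t\|^2\le(\theta_\gamma/2+\theta_\gamma^2)|\Delta|^2\le\theta_\gamma|\Delta|^2.$$
Smoothness of $D_t$ therefore yields
$$D_t(u^t)\le D_t(\tilde u^t)-\frac{\langle M_\gamma\Delta,\zeta^t-\hat z\rangle}{r_\gamma}-\theta_\gamma\langle\Delta,\zeta^t_k-\hat z_k\rangle+\frac{\theta_\gamma}2|\Delta|^2.\tag{12}$$
By (10), the last two terms of (12) sum to
$$\frac{\theta_\gamma}2\big(|w^{t-1}_\gamma-\hat z_k|^2-|w^t_\gamma-\hat z_k|^2\big).$$
Adding (11) and (12) gives
$$V_t\le V_{t-1}-\eta\Big[\Big\langle G^{t-1}+\frac{M_\gamma\Delta}{\eta r_\gamma},\ \zeta^t-\hat z\Big\rangle+h(\zeta^t)-h(\hat z)\Big].$$

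Given the past, the mean of $M_\gamma\Delta/(\eta r_\gamma)$ is
$$\sum_\gamma M_\gamma\big(\zeta^t_{k(\gamma)}-w^{t-1}_\gamma\big)=M\zeta^t-G^{t-1}.$$
Skew-symmetry gives $\langle M\zeta^t,\zeta^t-\hat z\rangle=\langle M\hat z,\zeta^t-\hat z\rangle$. So the conditional mean of the bracket is
$$\langle M\hat z,\zeta^t-\hat z\rangle+h(\zeta^t)-h(\hat z)\ge\frac\mu2\|\zeta^t-\hat z\|^2.$$
Sum over $t$ and use the independence of $\tau$:
$$\mathbb E\|\zeta^\tau-\hat z\|^2=\frac1K\sum_{t=1}^K\mathbb E\|\zeta^t-\hat z\|^2\le\frac{2V_0}{\eta\mu K}\le\frac{3r}{2\mu K}\|\bar z-\hat z\|^2\le\frac1{64}\|\bar z-\hat z\|^2.\qquad\square$$

**Lemma 2.** Under Assumption 2, sCDA can be implemented so that $T\geq1$ calls, at possibly adaptive centers, cost
$$\mathcal O\Big(T\Big(\mathrm{nnz}+\frac{\Lambda(A)}\mu\Big)+\mathrm{nnz}\log\frac2\delta\Big)$$
flops with probability at least $1-\delta/2$.

*Proof.* Call a nonzero entry $M_{kj}$ *pushed* if $r_{\gamma(k,j)}\le\bar r_k$, and *pulled* otherwise. For each row $k$, maintain the two sums
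$$\sum_{j:\,M_{kj}\text{ pushed}}M_{kj}w_{\gamma(k,j)},\qquad\sum_{j:\,M_{kj}\text{ pushed}}M_{kj}v_{\gamma(k,j)}.$$
To compute (9), combine these sums with the pulled entries of row $k$. After changing $w_\gamma$ and $v_\gamma$, update the sums by visiting the pushed entries of $\gamma$.

The groups, the lists of pushed and pulled entries, and an alias table for constant-time sampling [21] are built in $\mathcal O(\mathrm{nnz})$ flops. Initializing the sums and forming the output cost $\mathcal O(\mathrm{nnz})$ per call.

In one iteration, a pushed entry $M_{kj}$ is visited with probability $\eta r_{\gamma(k,j)}$, and a pulled one with probability $\eta\bar r_k$. An iteration thus costs $\mathcal O(1+\eta\Gamma)$ on average, where
$$\Gamma=\sum_{M_{kj}\ne0}\min\{r_{\gamma(k,j)},\bar r_k\}.$$
By (8) and the definition of $\beta_{kj}$,
$$\Gamma\le6\sum_{M_{kj}\neq0}\Big(\min\big\{\nu_k,\nu_j,\sqrt{d_j}|M_{kj}|\big\}+\frac{\nu_j}{d_j}\Big)\le12\Lambda(A)+6\sum_j\nu_j.$$
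Every term of (3) is at least $|A_{ij}|$, so $\sum_j\nu_j\le2\sum_{ij}|A_{ij}|\le2\Lambda(A)$. Hence $\Gamma\le24\Lambda(A)$ and $r\le12\Lambda(A)$. Since $K-1\le96r/\mu$, the expected cost of $K-1$ iterations is $\mathcal O((r+\Gamma)/\mu)=\mathcal O(\Lambda(A)/\mu)$.

For the tail bound, draw $K-1$ groups in advance for each call. Our bound on the cost of an iteration depends only on its group. So the cost of all loops is at most a sum $X$ of independent variables in $[0,U]$, with $U=\mathcal O(\mathrm{nnz})$ and $\mathbb EX=\mathcal O(T\Lambda(A)/\mu)$. The inequality $e^t\le1+2t$ on $[0,1]$ gives $\mathbb Ee^{X/U}\le e^{2\mathbb EX/U}$. By Markov's inequality, $X\le2\mathbb EX+U\log(2/\delta)$ with probability at least $1-\delta/2$. $\square$

**Lemma 3.** Suppose that Assumption 1 holds, and that (1) is $\alpha$-subregular on the ball of radius $9R$ around $z^0$. For any approximate $\alpha/8$-resolvent, Algorithm 2 satisfies $\mathbb E\operatorname{dist}(z^T)^2\le2\cdot3^{-T}R_0^2$.

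*Proof.* Every iterate $z$ lies within $4R\sum_{i\geq0}2^{-i}=8R$ of $z^0$. Hence
$$\|J(z)-z^0\|\le\|J(z)-J(z^0)\|+\|J(z^0)-z^0\|\le9R.$$
Subregularity and (7) give $\operatorname{dist}(J(z))\le\frac18\|z-J(z)\|\le\frac18\operatorname{dist}(z)$. By Definition 2 and Minkowski's inequality, conditionally on $z$,
$$\mathbb E\operatorname{dist}(z^+)^2\le\frac1{16}\operatorname{dist}(z)^2,\qquad\mathbb E\|z^+-z\|^2\le\frac{81}{64}\operatorname{dist}(z)^2.\tag{13}$$

Let $E_i=\mathbb E\big[\operatorname{dist}(z^i)^2\,\mathbf 1\{\text{the first }i\text{ steps are accepted}\}\big]$. The first inequality in (13) gives $E_i\le16^{-i}R_0^2$. This settles the case $R=\infty$.

For finite $R$, let $p_j$ be the probability that the first reset occurs at step $j\geq1$. The second inequality in (13) and Markov's inequality give
$$p_j\le\frac{81}{64}\cdot\frac{E_{j-1}}{16R^2\,4^{-(j-1)}}\le\frac13\,4^{-j}.$$
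A reset starts an independent copy of the process. Let $\pi_0=1$, and let $\pi_t$ be the probability that step $t$ is a reset. Then $\pi_t=\sum_{j=1}^t\pi_{t-j}p_j$. Since $\sum_{j\ge1}3^jp_j\le1$, induction gives $\pi_t\le3^{-t}$. Decomposing according to the last reset,
$$\mathbb E\operatorname{dist}(z^T)^2=\sum_{i=0}^T\pi_{T-i}E_i\le3^{-T}R_0^2\sum_{i\ge0}\Big(\frac3{16}\Big)^i\le2\cdot3^{-T}R_0^2.\qquad\square$$

*Proof of Theorem 1.* Lemmas 1 and 3 give the bound in mean square. For the stated $T$, Markov's inequality shows that $\operatorname{dist}(z^T)>\epsilon$ has probability at most $\delta/2$. Lemma 2 bounds the cost of the calls outside another event of probability at most $\delta/2$. Each acceptance test costs $\mathcal O(m+n)=\mathcal O(\mathrm{nnz})$. The last claim is (4), which is proved in Proposition 1(i). $\square$

*Proof of Corollary 2.* We use the following estimate from [14, Section 3.2], which is based on [2, Theorem 2.5]. Let $\tilde z$ be the averaged output of $K$ iterations of sEGM from $\bar z$, with step size $\sqrt p/(2L)$. For any solution $\hat z$ and compact $\mathcal C\subseteq\operatorname{dom}g$,
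$$\mathbb E\max_{z\in\mathcal C}\{\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)\}\le\frac L{\sqrt pK}\Big(\frac72\max_{z\in\mathcal C}\|\bar z-z\|^2+14\|\bar z-\hat z\|^2\Big).$$
Apply it to (6), with the quadratic terms placed in $g$, $\hat z=J(\bar z)$ and $\mathcal C=\{\hat z\}$. The left side is then at least $\frac\mu2\mathbb E\|\tilde z-\hat z\|^2$. Therefore
$$\mathbb E\|\tilde z-\hat z\|^2\le\frac{35L}{\sqrt p\,\mu K}\|\bar z-\hat z\|^2\le\frac1{64}\|\bar z-\hat z\|^2.$$
Lemma 3 and Markov's inequality finish the proof. $\square$

### 3.3 Convergence Guarantees for Standard-Form LP

The factor $1+\|z^0\|+R_0$ enters Corollary 1 because the duality gap is controlled only through $q^Tz=\langle v,z\rangle$. We remove it by imposing $q^Tz\le0$ as a constraint. This adds a dense row, which increases $a$ by at most one.

Let $\sigma=1+\|A\|_F+1/H$ and
$$B=\begin{pmatrix}A&0\\0&-A^T\\ \sigma c^T/\|q\|&\sigma b^T/\|q\|\end{pmatrix},\qquad\bar b=\begin{pmatrix}b\\c\\0\end{pmatrix}.$$
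If $q=0$, delete the last row and its multiplier below. The Lagrangian of the KKT feasibility problem is
$$\min_{z=(x,y):\,x\ge0}\ \ \max_{\lambda\in\mathbb R^m\times\mathbb R^{n+1}_+}\ \lambda^T(Bz-\bar b).\tag{14}$$
It satisfies Assumptions 1 and 2, and $(z^*,0)$ is a saddle point for every $z^*\in\mathcal Z^*$. In this subsection, $\operatorname{dist}$ continues to denote distance to the solution set of (2).

**Theorem 2.** Consider LP (2) under Assumptions 1 and 2. Let $z^{t+1}$ be the $z$-part of $\mathrm{sCDA}\big((z^t,0),\frac1{12H}\big)$ applied to (14). Then
$$\mathbb E\operatorname{dist}(z^T)^2\le16^{-T}R_0^2\qquad\text{for all }T.$$
For $T=\lceil\log_{16}\frac{2R_0^2}{\delta\epsilon^2}\rceil$, with probability at least $1-\delta$ we have $\operatorname{dist}(z^T)\le\epsilon$ and the total number of flops is
$$\mathcal O\Big(\big(\mathrm{nnz}+\sqrt{a\cdot\mathrm{nnz}}\,(1+\|A\|_F)\,H\big)\log\frac{R_0}{\epsilon\delta}\Big).$$

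**Remark 3.** The starting point appears only inside the logarithm. This is consistent with the example in [14] showing that (2) is not globally sharp, since the method works on (14) and resets its multipliers to zero at each restart.

*Proof of Theorem 2.* For $z$ with $x\ge0$, put $\ell(z)=[q^Tz]^+/\|q\|$, with $\ell(z)=0$ if $q=0$. The constraint violation in (14) has norm
$$\operatorname{viol}(z)=\big(\|\phi(z)\|^2+\sigma^2\ell(z)^2\big)^{1/2}.$$

We first check that rescaling the last row preserves the error bound. Let $z'$ be the projection of $z$ onto $\{q^Tz\le0\}$, so that $\|z-z'\|=\ell(z)$. The map $\phi$ is $(1+\|A\|_F)$-Lipschitz. Applying (5) at $z'$ gives
$$\operatorname{dist}(z)\le\ell(z)+H\|\phi(z')\|\le H\big(\|\phi(z)\|+\sigma\ell(z)\big)\le\sqrt2H\operatorname{viol}(z).\tag{15}$$

Let $\mu=1/(12H)$, and let $(\hat z,\hat\lambda)$ be the exact resolvent of (14) at $(z^t,0)$. Since $\mathcal Z^*\times\{0\}$ consists of saddle points, (7) gives
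$$\|(\hat z,\hat\lambda)-(z^t,0)\|\le\operatorname{dist}(z^t).\tag{16}$$
The multiplier $\hat\lambda$ maximizes $\lambda^T(B\hat z-\bar b)-\frac\mu2\|\lambda\|^2$ over its cone. Hence $\operatorname{viol}(\hat z)=\mu\|\hat\lambda\|$. By (15) and (16),
$$\operatorname{dist}(\hat z)\le\sqrt2H\mu\operatorname{dist}(z^t)\le\tfrac18\operatorname{dist}(z^t).$$
Conditionally on $z^t$, Lemma 1 and (16) give $\mathbb E\|z^{t+1}-\hat z\|^2\le\frac1{64}\operatorname{dist}(z^t)^2$. Minkowski's inequality yields $\mathbb E\operatorname{dist}(z^{t+1})^2\le\frac1{16}\operatorname{dist}(z^t)^2$, which proves the rate. For the stated $T$, the distance exceeds $\epsilon$ with probability at most $\delta/2$.

It remains to apply Lemma 2 to $B$. We have $\mathrm{nnz}(B)\le4\,\mathrm{nnz}$ and $\|B\|_F\le\sqrt3\sigma$. Assigning the entries of the last row to their columns shows that $a(B)\le a+1$. By (4),
$$\frac{\Lambda(B)}\mu=\mathcal O\big(\sqrt{a\cdot\mathrm{nnz}}\,\sigma H\big)=\mathcal O\big(\mathrm{nnz}+\sqrt{a\cdot\mathrm{nnz}}\,(1+\|A\|_F)H\big).\qquad\square$$

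## 4 Lower Bound

The lower bound of [14] counts iterations and does not see the sparsity pattern. We count products with entries of $A$, in the block setting of Remark 2. Consider
$$\min_x\max_y\ y^T(Ax-b),\qquad z^0=0.\tag{17}$$

**Definition 3.** An algorithm for (17) is *entrywise span-respecting* if it has the following form.

- It keeps subspaces $X_j$ and $Y_i$ of the primal and dual blocks, initially $X_j=\{0\}$ and $Y_i=\operatorname{span}\{b_i\}$.
- A *query* selects $(i,j)$, $u\in X_j$ and $v\in Y_i$. It adds $A_{ij}u$ to $Y_i$ and $A_{ij}^Tv$ to $X_j$.
- The output satisfies $x_j\in X_j$ and $y_i\in Y_i$ for all $i,j$.

All choices may be random and may depend on the whole instance.

**Remark 4.** The class contains the block versions of EGM, PDHG, SPDHG, CLVR, RsEGM with row, column or entry sampling, and our method.

**Theorem 3.** Let $d,N\ge1$ be integers, $\alpha\in(0,1]$ and $\varepsilon\in(0,e^{-4}]$. There is a globally $\alpha$-sharp problem (17) with block entries and
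$$\mathrm{nnz}=Nd^2,\qquad a\le d,\qquad\|A\|_F\le4\sqrt{Nd},$$
such that every run of an entrywise span-respecting algorithm that outputs $z$ with $\operatorname{dist}(z)\le\varepsilon R_0$ makes at least
$$\frac{Nd^2}{175\,\alpha}\log\frac1\varepsilon$$
queries.

**Remark 5.** On these instances, $\mathrm{nnz}+\sqrt{d\cdot\mathrm{nnz}}\,\kappa_F\le5Nd^2/\alpha$. So for constant $\delta$, Theorem 1 is tight up to a constant factor among block matrices with $a\le d$. Taking $N=1$ and $\alpha=1/d$ excludes any bound $\widetilde{\mathcal O}(\mathrm{nnz}+\mathrm{nnz}^{\vartheta}\kappa_F)$ with $\vartheta<3/4$ in this class. The blocks have large dimension, so the theorem says nothing about methods that exploit scalar entries.

The construction unfolds the usual tridiagonal chain, as used in [14], into a tree. A short sequence of queries can follow only a small fraction of its branches.

*Proof of Theorem 3.* Let $k=\lfloor\log(1/\varepsilon)/(4\alpha)\rfloor\ge1$ and $D=4k-1$. Let $\omega\in(0,1)$ solve $1/\omega-\omega=\alpha$. Then $1/\omega\le1+\alpha\le e^\alpha$, so $\omega^{4k}\ge\varepsilon$.

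*The instance.* Take an orthonormal basis $\{e_w\}$ indexed by the words $w$ over $\{1,\dots,d\}$ of length $|w|\le D$. The *label* of a word is its last letter, and the empty word $\varnothing$ has label $1$. Block $i$ is spanned by the words with label $i$. Define
$$Se_w=\frac1{\sqrt d}\sum_{i=1}^de_{wi}\quad\text{if }|w|<D,\qquad Se_w=0\quad\text{if }|w|=D.$$
Let $P$ be the projection onto the words of length $D$, and set
$$A_0=\alpha I+S-S^T+\omega P,\qquad b_0=e_\varnothing/\omega.$$
The instance is the direct sum of $N$ copies of $(A_0,b_0)$.

All $d^2$ block entries of $A_0$ are nonzero. Each block of $S$ has norm $d^{-1/2}$, so $|(A_0)_{ij}|\le2d^{-1/2}+2\cdot\mathbf 1\{i=j\}$. This gives the claims on $\mathrm{nnz}$, $a$ and $\|A\|_F$. Since $x^TA_0x\ge\alpha\|x\|^2$, all singular values are at least $\alpha$. By Example 1 the problem is $\alpha$-sharp, and its solution is unique.

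The vectors $\varphi_\ell=d^{-\ell/2}\sum_{|w|=\ell}e_w$ are orthonormal. They satisfy $S\varphi_\ell=\varphi_{\ell+1}$ and $S^T\varphi_\ell=\varphi_{\ell-1}$, with $\varphi_{-1}=\varphi_{D+1}=0$. Put
$$x^*=\sum_{\ell=0}^D(-\omega)^\ell\varphi_\ell.$$
The coefficient of $\varphi_0$ in $A_0x^*$ is $\alpha+\omega=1/\omega$. For $1\le\ell\le D$, the coefficient of $\varphi_\ell$ is $(-\omega)^\ell(\alpha-1/\omega+\omega)=0$. Thus $(x^*,0)$ solves each copy, and $R_0^2=N\|x^*\|^2$.

*Words that can be reached.* Fix a run and a copy. List the queries to that copy as unordered pairs $\{i_1,j_1\},\dots,\{i_Q,j_Q\}$. Call a word $w_1\cdots w_\ell$ *reached* if
$$\{1,w_1\},\ \{w_1,w_2\},\ \dots,\ \{w_{\ell-1},w_\ell\}$$
is a subsequence of the queries made so far. The empty word is reached initially, and prefixes of reached words are reached.

The entry $(i,j)$, or its transpose, maps $e_w$ into the span of the basis vectors of $w$, of its parent, and of the child $wl$ with $\{\operatorname{label}(w),l\}=\{i,j\}$. By induction, all vectors in the subspaces of Definition 3 are supported on reached words.

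Suppose that $Q\le kd^2/(4e)$, and draw a uniformly random word of any fixed length $\ell\ge2k$. If it is reached, then its $k$ independent pairs $\{w_1,w_2\},\{w_3,w_4\},\dots,\{w_{2k-1},w_{2k}\}$ form a subsequence of the queries. This has probability at most
$$\binom Qk\Big(\frac2{d^2}\Big)^k\le\Big(\frac{2eQ}{kd^2}\Big)^k\le\frac12.$$
So the output $x$ on this copy vanishes on at least half of the words of each length $\ell\geq2k$. Since $x^*$ is constant on each length,
$$\|x-x^*\|^2\ge\frac12\sum_{\ell=2k}^{4k-1}\omega^{2\ell}=\frac12\cdot\frac{\omega^{4k}}{1+\omega^{4k}}\|x^*\|^2\ge\frac\varepsilon4\|x^*\|^2.$$

*Summing over copies.* If the run makes at most $Nkd^2/(8e)$ queries, then at least half of the copies satisfy $Q\le kd^2/(4e)$. In that case $\operatorname{dist}(z)^2\ge\varepsilon R_0^2/8>\varepsilon^2R_0^2$. The theorem follows from $k\ge\log(1/\varepsilon)/(8\alpha)$ and $64e<175$. $\square$

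## 5 Flop Counts

We now prove (4) and compare $\Lambda(A)$ with the factors in Table 1.

**Proposition 1.** Every nonzero matrix $A$ satisfies the following.

(i) $\Lambda(A)\le\sqrt{2a\cdot\mathrm{nnz}}\,\|A\|_F$, and $a\le\min\{m,\,n,\,\mathrm{rcs},\,\sqrt{\mathrm{nnz}}\}$.

(ii) $\Lambda(A)\le\sum_i\mathrm{nnz}(A_{i\cdot})\|A_{i\cdot}\|\le\min\big\{n\sum_i\|A_{i\cdot}\|,\ \mathrm{nnz}\,\max_i\|A_{i\cdot}\|\big\}\le\mathrm{nnz}\,\|A\|_2$.

(iii) $\Lambda(A)\le2\sqrt{\mathrm{nnz}}\,L_{\rm co}$.

(iv) $\Lambda(A)\le3\,\mathrm{nnz}^{2/3}(\|A\|_F\,\Sigma)^{1/3}$, where $\Sigma=\sum_i\|A_{i\cdot}\|_1\|A_{i\cdot}\|$.

*Proof.* (i) Take an optimal assignment. Index the rows and columns together by $k$, and let $n_k\le a$ be the number of entries assigned to $k$. Then $\sum_kn_k=\mathrm{nnz}$ and $\sum_k\nu_k^2=2\|A\|_F^2$, so
$$\Lambda(A)\le\sum_kn_k\nu_k\le\Big(\sum_kn_k^2\Big)^{1/2}\Big(\sum_k\nu_k^2\Big)^{1/2}\le\sqrt{2a\cdot\mathrm{nnz}}\,\|A\|_F.$$
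Assigning all entries to rows, or all to columns, gives $a\le\min\{m,n,\mathrm{rcs}\}$. For the last bound, let each row with at most $\sqrt{\mathrm{nnz}}$ nonzeros keep its entries. There are at most $\sqrt{\mathrm{nnz}}$ other rows, and we assign their entries to the columns.

(ii) Bound each minimum in (3) by its first argument.

(iii) Use the third argument and $\sqrt{d_{ij}}\le\sqrt{\mathrm{nnz}(A_{i\cdot})}+\sqrt{\mathrm{nnz}(A_{\cdot j})}$. By Cauchy–Schwarz, $\sum_i\sqrt{\mathrm{nnz}(A_{i\cdot})}\,\|A_{i\cdot}\|_1\le\sqrt{\mathrm{nnz}}\,L_{\rm co}$, and likewise for columns.

(iv) Fix $t>0$. The entries with $|A_{ij}|\ge t$ contribute at most $\sum_{ij}\|A_{i\cdot}\||A_{ij}|/t=\Sigma/t$.

Consider a column $j$ with $d$ nonzeros. An entry in it with $|A_{ij}|<t$ and $d_{ij}=d$ contributes at most the geometric mean $(t\sqrt d\,\|A_{i\cdot}\|)^{1/2}$. By Hölder's inequality, the sum of $\|A_{i\cdot}\|^{1/2}$ over $d$ rows is at most $d^{3/4}\|A\|_F^{1/2}$. So these entries of column $j$ contribute at most $d\sqrt{t\|A\|_F}$.

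The remaining entries are treated in the same way by rows. Thus $\Lambda(A)\le\Sigma/t+2\,\mathrm{nnz}\sqrt{t\|A\|_F}$. Take $t=(\Sigma/\mathrm{nnz})^{2/3}\|A\|_F^{-1/3}$. $\square$

**Example 3.** Let $A\in\mathbb R^{n\times n}$, $n\geq5$, have ones on the diagonal, in the first row and in the first column, and zeros elsewhere. Its eigenvalues are $1$ and $1\pm\sqrt{n-1}$, so the unconstrained problem has $\alpha=1$. Here $a\le2$ and $\Lambda(A)=\Theta(n)$. Also $\mathrm{nnz}$, $\mathrm{rcs}$ and $L_{\rm co}$ are $\Theta(n)$, while $\|A\|_2$, $\|A\|_F$ and $\max_i\|A_{i\cdot}\|$ are $\Theta(\sqrt n)$. This gives the last column of Table 1. In particular, each earlier factor there that covers constrained problems is $\Omega(\mathrm{nnz}\,\|A\|_F)$ on this matrix.

The same gap of $\sqrt n$ between the factors occurs for any $n\times n$ matrix with nonzeros of order one, bounded $a$, a dense row and a dense column.

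**Remark 6.** An optimal assignment also gives a worst-case bound per iteration. If the entry joining coordinates $j$ and $k$ is assigned to $k$, pull $M_{kj}$ and push $M_{jk}$. Every iteration then costs $\mathcal O(a)$ flops. A call in Theorem 1 makes $\mathcal O(\sum_k\nu_k/\alpha)=\mathcal O(\sqrt{m+n}\,\kappa_F)$ iterations.

## 6 Conclusions

Sharp bilinear problems with separable constraints can be solved at a cost of $\mathcal O(\mathrm{nnz}+\sqrt{a\cdot\mathrm{nnz}}\,\kappa_F)$ flops per digit of accuracy or confidence. For LP, the rate can be made independent of the starting point. The resulting exponent $3/4$ is optimal for span-respecting methods on block matrices.

Like RsEGM, our methods need a bound on $\alpha$ or $H$ to set the length of the inner loop. We have not tested them numerically. Whether a method that exploits scalar entries can beat the exponent $3/4$ remains open.

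## Appendix A. Comparison with Oracle IV

Oracle IV of [14] draws an entry with probability $p_{ij}=A_{ij}^2/\|A\|_F^2$ and estimates $A^Ty$ by $A_{ij}y_ie_j/p_{ij}$. It estimates $-Ax$ in the same way. Its second moment is
$$\mathbb E\|F_\xi(z)\|^2=\sum_{A_{ij}\ne0}\frac{A_{ij}^2}{p_{ij}}\,(y_i^2+x_j^2)=\|A\|_F^2\sum_kd_kz_k^2.$$
The computation in [14, Section 5.1] omits the multiplicities $d_k$. The Lipschitz constant is therefore $\sqrt{\mathrm{rcs}}\,\|A\|_F$ rather than $\|A\|_F$.

Changing the probabilities cannot restore the stated bound. Let $F_\xi$ be any unbiased oracle that is $L$-Lipschitz in mean square and whose differences $F_\xi(u)-F_\xi(v)$ have at most $s$ nonzero coordinates. Then, for every $k$,
$$\|Me_k\|_1\le\mathbb E\|F_\xi(e_k)-F_\xi(0)\|_1\le\sqrt s\,L.$$
At $s$ flops per oracle call, the matrix factor in the analysis of RsEGM is
$$(p\cdot\mathrm{nnz}+s)\frac L{\sqrt p}\ge2\sqrt{s\cdot\mathrm{nnz}}\,L\ge2\sqrt{\mathrm{nnz}}\,\max_k\|Me_k\|_1.$$
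In Example 3 this is $\Omega(n^{3/2})$, whereas both $\sqrt{\mathrm{nnz}}\,\|A\|_F$ and $\Lambda(A)$ are $\Theta(n)$.
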